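# Following the Dynamic Oracle in Ensemble Active Learning: A Quadratic Label Cost, Tight up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best query criterion changes during an active learning run. Ensembles of criteria are therefore measured against a dynamic oracle, which at every iteration picks the criterion that gives the most accurate classifier. The oracle sees true accuracies, whereas a learner must pay for them with labels. We determine this price. For any pool, labelling, base learner and $N$ criteria, we give a polynomial-time selector with expected dynamic regret at most $\Delta\le1$ over $T$ iterations. It buys $\tilde O(NT^2/\Delta+T^2/\Delta^2)$ labels in expectation. Regret is measured in log-error, on the states the selector visits, down to an error floor $\epsilon$. The cost is only polylogarithmic in $1/\epsilon$, and no variation budget is needed. If one new label is known to change the predictions on at most $\sigma$ times the current error, with $1/T\le\sigma\le1/2$, the cost is multiplied by $\sigma$. For small $\Delta$ and $\epsilon$, both bounds are optimal up to logarithmic factors. For $N\ge3$ we also construct ensembles on which the oracle makes steady progress from every reachable state, yet every active learner needs $\Omega(NT^2/\log^2T)$ labels to come within a factor two of its final error.

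## I. Introduction

Active learning (AL) saves annotation by choosing which points to label. There are many criteria for making this choice, and their ranking depends on the dataset and on the stage of learning. This has led to ensembles that choose among criteria online [1]–[3]. Pang et al. [1] set the most ambitious goal for such an ensemble: to approach a *dynamic oracle* that knows which criterion is best at each iteration. Oracles guided by true accuracy also serve as reference curves in empirical studies [4], [5].

The existing guarantee for this goal is a bandit regret bound of order $V_T^{1/3}T^{2/3}$, where $V_T$ bounds the variation of the rewards [1]. It leaves two things open. First, the reward is an accuracy, which the learner does not observe. In practice an estimate from the queried points takes its place, and the bound then concerns that estimate. Second, all the accuracy gains of a run add up to at most one. A regret above one therefore says nothing about the final classifier, and at small errors a much smaller regret is needed.

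Here we count every label, including those spent on comparing criteria, and ask what it costs to follow the oracle so closely that the losses of all iterations compound to a small constant factor in error. Validating each iteration afresh costs about $NT^3$ labels. Reusing a uniformly drawn validation set costs at least order $1/\epsilon$ at error level $\epsilon$, which gives up the savings that AL is meant to deliver.

We show that the answer is $NT^2$, up to logarithmic factors.

- The upper bound (Theorem 1) needs no assumption on the labels, the criteria or the base learner. If the oracle can maintain a learning curve from every reachable state, a real learner follows that whole curve (Corollary 1).
- The cost is governed by the stability of the base learner. It falls from $NT^2$ to $NT$ as the relative change $\sigma$ caused by one label falls to $1/T$. For small regret and a small error floor, the bound is tight throughout this range (Theorem 2).
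- The quadratic cost applies even to learners that ignore the ensemble and only aim at the oracle's final error. Without a condition such as that of Corollary 1, matching the oracle's own run can cost nearly $T/\epsilon$ labels (Theorem 3).

## II. Background and Related Work

### A. Active Learning

The pool is a finite set $X$ with uniform distribution $\mu$. It has an arbitrary fixed labelling $y:X\to\{1,\dots,C\}$. For classifiers $f,h$ write
$$e(f)=\mu(f\ne y),\qquad d(f,h)=\mu(f\ne h).$$
Then $|e(f)-e(h)|\le d(f,h)\le e(f)+e(h)$. Computing $d$ needs no labels.

An *ensemble* consists of a base learner and $N$ criteria, all possibly randomised. It starts from a labelled set $\mathcal L_0$ and classifier $f_0$. In round $t$, criterion $n$ looks at $\mathcal L_{t-1}$ and proposes a point. Training on $\mathcal L_{t-1}$ together with this labelled point gives the *candidate* $f_t^n$.

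A *selector* picks one criterion. Its point joins the labelled set, and its candidate becomes $f_t$. The selector may buy the label of any point at unit cost, but only the chosen proposals are used for training. A sequence of choices is a *schedule*. An *instance* is an ensemble together with a labelled pool.

### B. Bandits for Active Learning

**Static and dynamic benchmarks.** COMB [2] and ALBL [3] treat criteria as experts in the sense of [6] and compete with the best fixed one. DEAL [1] restarts EXP4 and adapts the analysis of [7] to compete with the best expert of each round. Later bandit algorithms adapt to an unknown amount of change [8], [9]. All of these guarantees assume that the reward is observed.

### C. Validation with Few Labels

**Active model selection.** Two classifiers can be compared cheaply on the points where they disagree. This is used in [10], [11] to combine separately run active learners, and it is our "duel" below. Selection among fixed classifiers is studied in [12]. Concentrating labels where errors are dense is central to [13]. In our problem each set of candidates depends on the earlier selections.

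**Reusing a validation set.** This dependence is the subject of adaptive data analysis [14]–[17]. The bounds of [16] answer $k$ adaptive queries to additive accuracy $\alpha$ with $\tilde O(\sqrt k/\alpha^2)$ samples. The optimal dependence on $\alpha$ is taken up in [18]. We claim no priority for the reuse of a uniform sample. Our problem has $\alpha\approx\epsilon\Delta/T$, and no uniform sample avoids a polynomial dependence on $1/\epsilon$.

**Borrowed tools.** Checking one sample against another, and bounding overfitting by description length, come from [14], [15]. Our update is the one used for online inverse linear optimisation [19], analysed with an offset inequality in the spirit of [20]. The geometric choice of levels resembles randomised multilevel estimation [21]. Searching for a few positive points is a classical source of AL lower bounds [22].

## III. Dynamic Ensemble Active Learning with Unobserved Rewards

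### A. Dynamic Regret

Fix an error floor $\epsilon\in(0,1]$ and put $\bar e(f)=\max\{e(f),\epsilon\}$. Let $e_t^*=\min_ne(f_t^n)$ and $\bar e_t^*=\max\{e_t^*,\epsilon\}$. The dynamic oracle picks a candidate with error $e_t^*$.

**Definition 1** (Dynamic regret in log-error).
$$R_T=\sum_{t=1}^T\ln\frac{\bar e(f_t)}{\bar e_t^*}.$$

This is the regret of [1] with the decrease in log-error as the reward. Every term is nonnegative. It also controls the regret in accuracy, since $\sum_t(e(f_t)-e_t^*)\le R_T+\epsilon T$. For randomised criteria it compares with the best realised proposal, which is at least as demanding as the best expected reward.

**Definition 2** (Stability). For $\sigma\le1/2$, an instance is *$\sigma$-stable* if $d(f_t^n,f_{t-1})\le\sigma\bar e(f_{t-1})$ for all $t,n$ along every schedule. By convention, every instance is $1$-stable.

Throughout, $N,T\ge2$ and $\sigma\in[1/T,1/2]\cup\{1\}$.

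### B. Regret Bound

**Theorem 1.** Let $\epsilon,\Delta\in(0,1]$. Given $N,T,\epsilon,\Delta,\sigma$, Algorithm 2 achieves $\mathbb ER_T\le\Delta$ on every $\sigma$-stable instance. The expected number of labels it buys is
$$O\!\left(\sigma T^2\Big(\frac N\Delta+\frac1{\Delta^2}\Big)\log^{11}\frac{NT}{\epsilon\Delta}\right).$$
It calls each criterion once per round and trains $N$ candidates. Its remaining work takes expected polynomial time.

To translate regret into learning curves, say that an instance *supports* a curve $\epsilon_0,\dots,\epsilon_T\ge\epsilon$ if $\bar e(f_0)\le\epsilon_0$ and, along every schedule,
$$\bar e_t^*\le\epsilon_t\max\{1,\ \bar e(f_{t-1})/\epsilon_{t-1}\}.$$
In words, some criterion keeps a learner on the curve, or stops it from falling further behind. The oracle then has error at most $\epsilon_t$ after $t$ rounds.

**Corollary 1.** If a $\sigma$-stable instance supports a curve, then with probability at least $0.9$ Algorithm 2 has $e(f_t)\le\exp(10\Delta)\,\epsilon_t$ for all $t\le T$.

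*Proof.* In round $t$, the quantity $\max\{0,\ln(\bar e(f_t)/\epsilon_t)\}$ grows by at most the $t$-th term of $R_T$. It starts at zero, so it never exceeds $R_T$. Apply Markov's inequality. ∎

### C. A Cascade of Validation Samples

We first solve an abstract selection problem. There is a finite set $\Omega$ of *slots*, with intensities $\pi(\omega)\ge0$. An environment runs for an adaptively chosen number of rounds, at most $T$. In round $t$ it offers at most $N$ options. Option $n$ has a number $a_t^n$, a function $c_t^n:\Omega\to\mathbb R$, and loss
$$\ell_t^n=a_t^n+\sum_\omega\pi(\omega)c_t^n(\omega).$$
The environment may depend on its own randomness and on the options played so far. We see $a_t^n$, but we read $c_t^n$ only on sampled slots. An expensive *referee*, using fresh randomness, can return an option whose conditional expected loss is at most $\min_n\ell_t^n+\xi$.

A sample that is used repeatedly becomes overfitted. We therefore let each sample be corrected by another that is consulted half as often.

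**Algorithm 1: Cascade**

*Inputs:* $\kappa>0$ and a number of levels $J$. Put $\eta=1/(2\kappa)$.

*Initialisation:* for $j=0,\dots,J-1$, set $Z_j\equiv0$ and draw a multiset $S_j$ that contains each slot $\omega$ an independent Poisson$(\pi(\omega))$ number of times.

*In round $t$:*

1. Draw $\Gamma_t\in\{0,\dots,J\}$ with $\Pr(\Gamma_t\ge j)=2^{-j}$.
2. Each level $j\le\Gamma_t$ with $j<J$ recommends the first option $n_{t,j}$ that minimises
$$a_t^n+\sum_{\omega\in S_j}\big(1+\eta Z_j(\omega)\big)c_t^n(\omega).$$
If $\Gamma_t=J$, the referee supplies $n_{t,J}$.
3. Play $n_{t,0}$.
4. For each $j<\Gamma_t$, add $c_t^{n_{t,j}}-c_t^{n_{t,j+1}}$ to $Z_j$.

**Lemma 1.** Suppose that $\sum_t\max_n|c_t^n(\omega)|\le\kappa$ for every slot, whichever options are played. Let $v_t=\max_n\sum_\omega\pi(\omega)c_t^n(\omega)^2$. Then
$$\mathbb E\sum_t\Big(\ell_t^{n_{t,0}}-\min_n\ell_t^n\Big)\le\mathbb E\sum_t\Big[\xi+J\Big(40\kappa\ln N+\frac{2v_t}\kappa\Big)\Big].$$

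*Proof.* Fix $j<J$ and write $S=S_j$. For rounds with $\Gamma_t>j$, let $\delta a_t$, $\delta c_t$ and $\delta\ell_t$ be the values for option $n_{t,j}$ minus those for option $n_{t,j+1}$. Summing over these rounds, put
$$Z=\sum\delta c_t,\qquad Y=\sum(\delta c_t)^2,\qquad D_j=\sum\delta\ell_t,\qquad \psi=Z+\tfrac\eta2Z^2-\tfrac\eta2Y.$$

*A pathwise inequality.* In such a round, $\sum\delta a_t+\sum_{\omega\in S}\psi(\omega)$ changes by $\delta a_t+\sum_{\omega\in S}(1+\eta Z_j(\omega))\delta c_t(\omega)$, with $Z_j$ taken before its update. This is at most zero by step 2. Since $D_j=\sum\delta a_t+\sum_\omega\pi Z$, we obtain
$$D_j\le\sum_\omega\pi(\omega)Z(\omega)-\sum_{\omega\in S}\psi(\omega).\tag{1}$$

*Fixed functions.* At any slot, $z=\eta Z$ and $b=\eta^2Y$ satisfy $|z|\le1$ and $0\le b\le1$. Put $\lambda=\eta/10$ and $s=\lambda\psi=(z+z^2/2-b/2)/10$. Then $|s|\le1$ and $s^2\le0.045z^2+0.005b$. Hence
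$$\exp(-s)-1\le-s+s^2\le\frac{b-z}{10}=\lambda(\eta Y-Z).$$
For a Poisson sample, $\mathbb E\exp(-\lambda\sum_S\psi)=\exp\sum_\omega\pi(\exp(-\lambda\psi)-1)$. So if $Z$ and $Y$ do not depend on $S$, the variable
$$M(Z,Y)=\exp\Big(\lambda\sum_\omega\pi(Z-\eta Y)-\lambda\sum_{\omega\in S}\psi\Big)$$
has expectation at most one.

*Adaptivity.* Fix all randomness except $S$. The sample $S$ affects the run only through the recommendations that level $j$ actually makes. Treating these as free choices gives a finite tree with at most $N$ branches at each node. A leaf $w$, of depth $|w|$, determines functions $Z^w,Y^w$ that do not depend on $S$. Kraft's inequality gives $\sum_wN^{-|w|}\le1$.

The actual run ends at a leaf of depth $k_j=\#\{t:\Gamma_t\ge j\}$. Therefore
$$\mathbb E\big[N^{-k_j}M(Z,Y)\big]\le\sum_wN^{-|w|}\,\mathbb EM(Z^w,Y^w)\le1.$$
By (1) and Jensen's inequality,
$$\mathbb ED_j\le\frac{\ln N}\lambda\,\mathbb Ek_j+\eta\,\mathbb E\sum_\omega\pi Y.$$
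Each $\Gamma_t$ is independent of the past and of the current options, and $\sum_\omega\pi(\delta c_t)^2\le4v_t$. As $1/\lambda=20\kappa$, it follows that
$$2^{j+1}\,\mathbb ED_j\le\mathbb E\sum_t\big(40\kappa\ln N+2v_t/\kappa\big).\tag{2}$$

*Summing the levels.* In every round, define $n_{t,j}$ for all $j\le J$ as the option that would be recommended. These options are determined before $\Gamma_t$ is drawn. So the left side of (2) equals $\mathbb E\sum_t(\ell_t^{n_{t,j}}-\ell_t^{n_{t,j+1}})$, where the sum now runs over all rounds. Summing over $j$ telescopes, and the referee contributes at most $\xi$ per round. ∎

### D. The Selector

Two difficulties remain. Labels must be placed where they reduce the variance $v_t$. And the error level, which sets the precision we need, cannot be estimated cheaply.

For the first, we keep an *anchor* classifier and sample only to correct its mistakes. For the second, we start from a small scale and raise it only after finding enough mistakes to justify doing so.

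With a sufficiently large absolute constant $C_0$, set
$$\Lambda=\Big\lceil C_0\ln\frac{NT}{\epsilon\Delta}\Big\rceil,\qquad\gamma=\frac{\Delta}{2\cdot10^4\,\Lambda^4},\qquad J=\Big\lceil\log_2\frac{NT}\gamma\Big\rceil.$$
The *scales* are the numbers $\epsilon2^i\le24$ with $i\ge0$. The number of scales, $J$, $\ln N$ and $1+\ln T$ are all at most $\Lambda$. A sample *at rate $r$* from a set contains each of its points $x$ an independent Poisson$(r\mu(x))$ number of times.

**Duels.** To decide whether $f$ *beats* $h$, draw $\Lambda$ fresh uniform points from $\{f\ne h\}$. Answer yes if the average of $\mathbf 1[h\ne y]-\mathbf 1[f\ne y]$ is at least $3/8$. Answer no otherwise, or if the set is empty. By Hoeffding's inequality, except with probability $2\exp(-\Lambda/128)$,
$$\text{yes}\ \Rightarrow\ e(h)-e(f)\ge d(f,h)/4>0,\qquad\quad\text{no}\ \Rightarrow\ e(h)\le3e(f).\tag{3}$$
The second implication follows from $e(h)-e(f)\le d(f,h)/2\le(e(h)+e(f))/2$.

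**Epochs.** Each scale $m$ has its own sequence of epochs. An epoch has:

- an anchor $g$, with unknown mistake set $\mathcal E=\{g\ne y\}$;
- counters $\nu(x)$, an age $\tau$ and a debt, all initially zero;
- its own independent cascade, described below.

**Tests.** For a set $Q$ on which $\nu\ge1$, put
$$W(Q)=\sum_{x\in Q\cap\mathcal E}\frac{\mu(x)}{\nu(x)}.$$
To test $Q$ at level $\theta$, draw a fresh sample from $Q$ at rate $\Lambda/\theta$. Answer *large* if the sum of $1/\nu(x)$ over its points in $\mathcal E$ exceeds $\Lambda$. This sum has terms in $[0,1]$ and mean $\Lambda W(Q)/\theta$. By the Chernoff bound, except with probability $\exp(-\Lambda/6)$,
$$\text{large}\ \Rightarrow\ W(Q)\ge\theta/2,\qquad\quad\text{not large}\ \Rightarrow\ W(Q)\le2\theta.\tag{4}$$

**Algorithm 2: Cascaded Active Selection for Ensembles (CASE)**

*In each round:*

1. Label the $N$ proposals and train the candidates.
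2. Scan the candidates, replacing the incumbent whenever a candidate beats it. Call the final incumbent $h$. Discard every candidate that $h$ beats. For each survivor $f^n$, put $Q_n=\{f^n\ne h\}$.
3. Let $m$ be the smallest scale with $\sigma m\ge\max_n\mu(Q_n)$.
4. If scale $m$ has no epoch yet, open one with anchor $h$. Do the same if its anchor $g$ has $d(h,g)\ge m$ and $h$ beats $g$.
5. If the current epoch at scale $m$ is marked *full*, double $m$ and return to step 4.
6. Increase $\tau$ by one, put $\theta=\gamma m/\tau$, and increase $\nu$ by one on $\bigcup_nQ_n$.
7. For each survivor $n$, while a test of $Q_n$ at level $\theta$ answers large, *boost*: increase $\nu$ by one on $Q_n$ and add $\theta$ to the debt. As soon as the debt exceeds $4\Lambda m$, mark the epoch full, double $m$ and return to step 4.
8. Pass the survivors to the epoch's cascade, and choose the option that it plays.

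If the algorithm ever runs out of scales, it chooses $h$.

**The cascade of an epoch.** Put $p=T/(\gamma m)$ and $\kappa=2/p$. The slots are pairs $(x,i)$ with intensity $p2^i\mu(x)$, where $2^i$ is at most the largest possible counter value. In step 8, slot $(x,i)$ is *active* if $x\in\bigcup_nQ_n$ and $2^i\le\nu(x)<2^{i+1}$. Define
$$r^n=\mathbf 1[f^n\ne y]-\mathbf 1[h\ne y]-\mathbf 1[f^n\ne g]+\mathbf 1[h\ne g].$$
Then $|r^n|\le2$, and $r^n$ vanishes outside $Q_n\cap\mathcal E$.

Set $a^n=d(f^n,g)-d(h,g)$. Set $c^n(x,i)=r^n(x)/(p2^i)$ on active slots and $c^n=0$ elsewhere. The loss of option $n$ is then exactly $e(f^n)-e(h)$. The label of a sampled slot is bought when that slot first becomes active.

The referee draws a fresh sample from $\bigcup_nQ_n$ at rate $NT^2/(\gamma m)^2\cdot m$. It forms the usual unbiased estimate of each $e(f^n)-e(h)$ and returns the minimiser. Since $\mu(Q_n)\le m$, each estimate has variance at most $\gamma^2m^2/(NT^2)$. The largest deviation thus has expectation at most $\gamma m/T$, and we may take $\xi=2\gamma m/T$.

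### E. Proof of Theorem 1

**Number of boosts.** An epoch with final age $\tau$ has at most $4\Lambda\tau/\gamma+1$ boosts, because each boost adds at least $\gamma m/\tau$ to the debt. Each scale is visited at most once per round, so it has $O(\Lambda T/\gamma)$ boosts in total. Every counter is therefore $O(\Lambda T/\gamma)$. For large $C_0$, the harmonic sum up to any counter value is at most $\Lambda$.

**Labels.** Whenever scale $m$ is visited, $\mu(Q_n)\le\sigma m$. A test therefore costs at most $\Lambda\sigma T/\gamma$ labels in expectation.

On each level, the slots of $x$ that have ever been active have total intensity at most $2p\nu(x)\mu(x)$. A slot's Poisson count has no influence before the slot becomes active. We may thus charge at most $2Jp\sigma m\le2\Lambda\sigma T/\gamma$ expected labels to each increment of $\nu$ on a set $Q_n$.

Each scale has $O(NT+\Lambda T/\gamma)$ tests and increments. Over all scales they cost
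$$O\big(\Lambda^2\sigma T\gamma^{-1}(NT+\Lambda T/\gamma)\big).$$
The referee costs at most $2^{-J}N^2\sigma T^2/\gamma^2\le N\sigma T/\gamma$ per round in expectation. Proposals and duels cost $O((N+\Lambda)\Lambda)$ per round, which is absorbed because $\sigma T\ge1$. Substituting $\gamma$ gives the stated label bound. The bound on running time follows from the same counts.

**Removing failures.** There are at most $(NT\Lambda/\gamma)^{O(1)}$ duels and tests, and always $R_T\le T\ln(1/\epsilon)$. For large $C_0$, runs in which (3) or (4) fails contribute at most $\Delta/2$ to $\mathbb ER_T$.

From now on we analyse the run in which every answer violating (3) or (4) is replaced by the opposite answer, which is then valid. This correction depends on $y$ and on the fresh samples, so it can be regarded as part of each cascade's environment.

**The shortlist.** By (3), the incumbent's error never increases, and it is at most $3e_t^*$ once a best candidate has been scanned. A best candidate is never discarded. Every survivor has error at most $3e(h)\le9e_t^*$. Hence $\mu(Q_n)\le12e_t^*$.

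If $\sigma\le1/2$, stability gives $\bar e_t^*\ge\bar e(f_{t-1})/2$, and so $\mu(Q_n)\le2\sigma\bar e(f_{t-1})\le4\sigma\bar e_t^*$. For every allowed $\sigma$, the scale chosen in step 3 is therefore at most $24\bar e_t^*$.

**The scale is never too large.** After step 4, either $d(h,g)<m$ or $h$ does not beat $g$. In both cases
$$e(g)\le9e_t^*+m.\tag{5}$$

Consider a full epoch. By (4), the values $W(Q_n)$ just before its boosts add up to more than $2\Lambda m$. A point $x\in\mathcal E$ contributes $\mu(x)/\nu(x)$ to such a value, and its counter then increases. Its total contribution is thus at most $\Lambda\mu(x)$. It follows that $e(g)>2m$.

By (5), a scale is passed over only if $m<9e_t^*$. Hence every visited scale is at most $24\bar e_t^*$, and the algorithm never runs out of scales. In step 8,
$$\max\{m,e(g)\}\le33\,\bar e_t^*.\tag{6}$$

**Regret within an epoch.** A counter $\nu(x)$ increases in every round in which a slot of $x$ is active. So slot $(x,i)$ is active at most $2^i$ times, and $\sum_t\max_n|c_t^n(x,i)|\le2/p=\kappa$.

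In step 8 every survivor has $W(Q_n)\le2\theta$, since later boosts only lower $W$. This gives
$$v_t\le\frac8p\max_nW(Q_n)\le\frac{16\theta}p,\qquad\frac{2v_t}\kappa\le\frac{16\gamma m}\tau.$$

Condition on the history up to the opening of the epoch, which fixes $m$ and $g$. The ensemble, the duels, the tests and all other cascades depend on this cascade only through the options it plays. Lemma 1 therefore applies. The expected sum of $e(f_t)-e_t^*$ over the rounds handled by the epoch is at most the expected sum, over the same rounds, of
$$m\Big(\frac{82\gamma\Lambda^2}T+\frac{16\gamma\Lambda}\tau\Big).$$

**Summing over epochs.** Each term of $R_T$ is at most $(e(f_t)-e_t^*)/\bar e_t^*$. Within an epoch, $\sum1/\tau\le\Lambda$. Using (6),
$$\mathbb ER_T\le33\Big(82\gamma\Lambda^2+16\gamma\Lambda^2\,\mathbb E\sum_{\text{epochs}}\frac m{\max\{m,e(g)\}}\Big).$$
By (3) and step 4, each new anchor at scale $m$ has error at least $m/4$ below that of its predecessor. An anchor with $k$ successors thus has error at least $km/4$. The epochs at one scale contribute at most $1+\sum_{k=1}^T4/k\le5\Lambda$ to the last sum, and there are at most $\Lambda$ scales. Altogether,
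$$\mathbb ER_T\le33\cdot162\,\gamma\Lambda^4\le\Delta/2.$$
Adding the contribution of failures completes the proof. ∎

### F. Discussion

Table I compares the available guarantees. The proof of Theorem 1 does not use how the candidates are produced, provided that they depend on the selector's samples only through its choices. It therefore also covers batch queries and choices among base learners, once the cost of labelling the proposals is added.

**Table I.** Guarantees against the dynamic oracle, omitting logarithmic factors. The last three rows are for a small constant $\Delta$.

| Method | Reward | Regret | Labels |
|---|---|---|---|
| DEAL [1] | assumed observed | $(NV_T)^{1/3}T^{2/3}$ | reward not charged |
| Fresh validation in each round | true error | $\Delta$ | $\sigma^2NT^3$ |
| CASE (Theorem 1) | true error | $\Delta$ | $\sigma NT^2$ |
| Any selector (Theorem 2) | true error | $\Delta$ | at least $\sigma NT^2$ |

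## IV. Lower Bounds

In this section the ensemble is deterministic and known to the learner. Only the binary labelling is hidden. Each bound holds for at least one labelling in the family constructed.

**Theorem 2.** Let $\Delta\le1/500$ and $\epsilon\le1/(2NT)$. A selector with $\mathbb ER_T\le\Delta$ on all $\sigma$-stable instances buys
$$\Omega\big(\sigma T^2(N/\Delta+1/\Delta^2)\big)$$
labels in expectation on one of them.

The next theorem applies to arbitrary active learners, which may query any points and output any classifier.

**Theorem 3.**

(a) Let $N\ge3$ and $\sigma\ge C_1(\log T)/T$, where $C_1$ is an absolute constant. There is a family of $\sigma$-stable instances that all support the same curve, ending at the oracle's final error $\epsilon_T$. On this family, reaching error $2\epsilon_T$ with probability $2/3$ requires $\Omega(\sigma NT^2/\log^2T)$ labels in expectation.

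(b) Let $\epsilon\le1/16$ and $T\ge\log_2(1/\epsilon)$. There is a family of instances on which the oracle's own run reaches error zero within $T$ rounds. On this family, reaching error $\epsilon$ with probability $2/3$ requires $\Omega\big(T/(\epsilon\log(1/\epsilon))\big)$ labels in expectation.

Part (a) matches Corollary 1. Part (b) shows that the corollary needs a condition on states off the oracle's path.

**Conventions.** It suffices to prove the claims involving $\sigma$ for $\sigma\le1/2$. The pool is divided into large *cells* of equal size, and we measure sets in cells.

Every point carries a stamp $(t,n)$, and every cell contains every stamp. Criterion $n$ in round $t$ proposes a point with stamp $(t,n)$. Starting from $\mathcal L_0=\emptyset$, the labelled set then reveals the schedule, so the base learner may depend on it.

A *haystack* is a group of $H$ cells. One of them, the *needle*, is labelled 1, and the others are labelled 0.

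**Lemma 2.** Let $K$ haystacks have independent uniform needles, with all other labels fixed. Suppose that an algorithm buys $B$ labels in expectation and names at most $s$ cells in each haystack. The expected fraction of needles that it names is at most
$$2\sqrt{B/(KH)}+s/H.$$
In particular, if $H\ge2$ and it outputs a classifier that errs on at most $K/8$ cells with probability $2/3$, then $B\ge KH/576$.

*Proof.* Let $B_k$ be the expected number of labels bought in haystack $k$, and fix $j>0$. Consider the run in which this haystack is labelled entirely 0, stopped if it tries to buy more than $j$ labels there. This run is independent of the needle's position. It therefore queries or names the needle with probability at most $(j+s)/H$.

If it does neither, the real run can name the needle only by buying more than $j$ labels in the haystack. That has probability at most $B_k/j$. Optimise over $j$, then average over $k$ using concavity.

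For the last claim, name in each haystack a cell with the most points predicted 1. If this is not the needle, the classifier errs on at least one cell's worth of that haystack. So $\frac23\cdot\frac78\le2\sqrt{B/(KH)}+\frac12$. ∎

**Proof of Theorem 2.** We prove the two terms separately.

*The first term.* Put $M=\lceil T/(16\Delta)\rceil$ and $G=\lfloor\sigma M/4\rfloor\ge1$. Take $T$ haystacks, each made of $N$ groups of $G$ cells, and add $M-T$ cells labelled 1. Let $f_0\equiv0$, and let $f_t^n$ predict 1 exactly on group $n$ of haystack $t$.

This candidate has error $M+G-2$ if its group contains the needle, and $M+G$ otherwise. Consecutive classifiers differ on at most $2G$ cells, so the instance is $\sigma$-stable. The pool has at most $NTM$ cells and all errors are at least $M/2$, so the floor is inactive.

Each missed needle adds at least $2/(M+G)\ge8\Delta/T$ to the regret. The selector must therefore name $7/8$ of the needles on average. Lemma 2 with $s=G$ and $H=NG$ gives $B=\Omega(TNG)=\Omega(\sigma NT^2/\Delta)$.

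*The second term.* Take $P=\lceil8/\sigma\rceil$ cells and a rational $\beta\in[5\Delta P/T,\,6\Delta P/T]$. Then $\beta\le1/8$. In cell $k$, give label 1 to a uniformly random subset of relative size $1/2+s_k\beta$, where the $s_k$ are independent random signs.

The rounds cycle through the first $P'=\min\{P,T\}\ge1/\sigma$ cells. Criterion 1 yields the indicator of the current cell. The other criteria yield the zero classifier, which is also $f_0$. All errors are at least $3/8$ of the pool, so the instance is $\sigma$-stable. A wrong choice adds at least $2\beta/P$ to the regret.

Put $j=1/(1000\beta^2)$. If the cells are large enough, Pinsker's inequality shows that a guess of $s_k$ from at most $j$ labels in cell $k$ is wrong with probability at least $0.4$. If the selector buys $B_k$ labels there in expectation, each of its choices on that cell is thus wrong with probability at least $0.4-B_k/j$.

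Each cell is used in at most $2T/P'$ rounds. Hence
$$\Delta\ge\mathbb ER_T\ge\frac{2\beta T}P\Big(0.4-\frac{2B}{P'j}\Big).$$
Since $2\beta T/P\ge10\Delta$, this forces $B\ge0.15P'j=\Omega(\sigma T^2/\Delta^2)$. ∎

**Proof of Theorem 3(a).** Let $K$ be the largest multiple of 16 with $6K\log_2T\le T$. Let $L$ be the largest integer with $64\cdot2^L\le\sigma K$. For large $C_1$ we have $1\le L\le\log_2T$. Put $A=K/16$.

Take $K$ haystacks of $H=N2^{L-1}$ cells, together with $A+1$ *ballast* cells labelled 0. Arrange the cells of each haystack as the leaves of a tree of depth $L$. The root has $N$ children and every other internal node has two.

*States and moves.* A state $(k,v)$ records that $k$ needles have been found and that the search is at node $v$ of haystack $k+1$. The initial state is $(0,\text{root})$.

Each criterion moves $v$ to a neighbour, and every neighbour is offered by some criterion. This uses $N\ge3$. A criterion that moves to a leaf proposes a point of that cell. If its label is 1, the state becomes $(k+1,\text{root})$. All other proposals lie in the ballast. The state with $k=K$ is terminal.

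*The base learner.* Let $|v|$ be the depth of $v$, and let $a(v,c)$ be the depth of the lowest common ancestor of $v$ and a cell $c$. The classifier predicts 1 on:

- the needles found so far;
- a fraction $a(v,c)/L$ of each cell $c$ in haystack $k+1$;
- an initial segment of the ballast, chosen so that these last two parts total $A+|v|/L$ cells.

This is possible because $\sum_ca(v,c)/L\le2^L\le A$. In the terminal state it predicts 1 on all needles and on $A$ ballast cells.

Let $c^*$ be the current needle. The error is
$$A+\frac{|v|}L+(K-k)-\frac{2a(v,c^*)}L=A+\frac DL,\qquad D=(K-k-1)L+\operatorname{dist}(v,c^*).$$
The terminal state has error $A$, corresponding to $D=0$.

*Progress and stability.* From every nonterminal state, some criterion lowers $D$ by one. The error is at most $2K$, so that move multiplies it by at most $\exp(-1/(2KL))$. The initial error is $17A$. With the floor set at $A$ cells, the instance therefore supports
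$$\epsilon_t=\max\{A,\ 17A\exp(-t/(2KL))\}.$$
Since $T\ge6KL$, we have $\epsilon_T=A$, which is the oracle's final error.

A move changes the predictions on at most $3\cdot2^L+2\le4\cdot2^L\le\sigma A$ cells, so the instance is $\sigma$-stable.

*Labels.* Error $2\epsilon_T$ is $K/8$ cells. By Lemma 2, reaching it requires $\Omega(KH)=\Omega(\sigma NK^2)=\Omega(\sigma NT^2/\log^2T)$ labels. ∎

In this construction every move changes the log-error by $O(1/(KL))$. The total variation of the rewards is therefore $O(\log T)$, so a small variation budget does not remove the quadratic cost.

**Proof of Theorem 3(b).** Let $H=2^L$ be the largest power of two not exceeding $1/(8\epsilon)$. The pool consists of $K=\lfloor T/L\rfloor$ haystacks, each arranged as a binary tree. The schedule descends through these trees in turn, with criterion 1 moving left and the others moving right.

In each haystack, the base learner predicts 1 exactly on the cells below the node reached so far. It stops changing after $KL$ rounds. The two children of a node have equal size, so the oracle always prefers the one that contains the needle. It ends with error zero.

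Error $\epsilon$ is at most $K/8$ cells. Lemma 2 gives $B=\Omega(KH)=\Omega\big(T/(\epsilon\log(1/\epsilon))\big)$. ∎

## V. Conclusion

When accuracy must be paid for with labels, following the dynamic oracle to within a small constant regret in log-error costs $\tilde\Theta(\sigma NT^2)$ labels in the worst case. The cost is set by the stability of the base learner, and it is only polylogarithmic in the target error. Whenever the ensemble supports a learning curve, a real learner can follow that curve at this price.

The results are theoretical. The constants and logarithmic factors are not optimised, a value $\sigma<1$ must be known in advance, and the lower bounds use specially constructed ensembles. It remains open how much of the quadratic cost is incurred by standard criteria on real data.
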